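# The Price of Annealing a Determinantal Point Process in Nyström Approximation of Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be lost when $k$ Nyström inducing points are drawn from $n$ data points with probability proportional to $\det(K_I)^\beta$, $\beta\ge1$, instead of from the $k$-DPP ($\beta=1$). The expected trace error grows by a factor of at most $(n-k)^{1-1/\beta}$. It is also at most $1+(r/q)^{1/\beta}(kn/q^2)^{1-1/\beta}$ times the best error of rank $r\le k$, where $q=k+1-r$. For $n\ge8k$ we construct matrices that attain these bounds up to a factor $\mathcal O(\min\{\beta,k^{1/\beta}\})$, which is a constant for each fixed $\beta$. For $r\ge2$ they are RBF kernel matrices in dimension $\mathcal O(k)$. The bounds carry over to the in-sample KL-divergence of Gaussian process regression, averaged over the prior. For $r=k$ we also find the exact worst case of every rule that weights nonsingular subsets by a positive function of $K_I$. Among these rules, the $k$-DPP is the only optimal one.

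**Keywords:** determinantal point process, annealing, Nyström approximation, Gaussian process regression, lower bounds

## 1. Introduction

A Nyström approximation of a Gaussian process is only as good as its inducing points. When the kernel cannot be differentiated, the points have to be selected from the data, and the $k$-DPP is a natural way to do so. Ishikawa (2019) studies this method and also tries to improve it by simulated annealing, which drives the sample towards the subset of largest determinant. In that experiment annealing brings no gain in KL-divergence and is sometimes slightly worse. We ask whether this, or any other reweighting, can improve the guarantee of the $k$-DPP, and how much it can lose.

At inverse temperature $\beta$, annealing targets the distribution $\mathrm P(I)\propto\det(K_I)^\beta$. Belabbas and Wolfe (2009) considered this family for the Nyström method and bounded the error at $\beta=0,1,\infty$. The case $\beta=1$ is well understood (Deshpande et al. (2006); Guruswami and Sinop (2012)). The case $\beta=\infty$ is the maximal volume principle (Gu and Eisenstat (1996); Goreinov and Tyrtyshnikov (2001)), and arXiv:2612.08098 gives recent entrywise bounds for it with oversampling. Mariet et al. (2018) study sampling at intermediate temperatures. We know of no sharp bound on the trace error at any $1<\beta<\infty$.

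The closest technique is that of Dan et al. (2019). They weight subsets by $|\det|^p$ and apply the Riesz–Thorin theorem to a Laplace expansion, in order to bound an entrywise $\ell_p$ error with the same $p$. We borrow this idea. Our loss remains the trace error while the exponent varies, and we need a different operator: an average of Laplace expansions with weights adapted to the spectrum.

In this work we determine, for every fixed $\beta\in[1,\infty]$ and $n\ge8k$, the order of the worst-case error jointly in the data size, the number of inducing points and the target rank. We then show that no other positive weight function of $K_I$ keeps the factor $k+1$ of the $k$-DPP.

Section 2 fixes notation and recalls known results. Section 3 describes the hard examples, and Section 4 states the theorems. All proofs are in Appendix A.

## 2. Background and Notation

Throughout, $1\le r\le k<n$ and $q=k+1-r$. The matrix $K=B^TB\in\mathbb R^{n\times n}$ is positive semidefinite of rank greater than $k$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We write
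$$T_r=\sum_{l>r}\lambda_l,\qquad d_I=\det K_I,$$
and $e_j$ for the $j$-th elementary symmetric polynomial of the eigenvalues. The sets $I\cup\{j\}$ and $I\setminus\{j\}$ are written $I+j$ and $I-j$. An RBF kernel matrix has entries $\exp(-\|x_i-x_j\|^2/2)$, where points may repeat.

### 2.1 Nyström approximation

For a $k$-set $I$ with $d_I>0$, let $\tilde K=K_{\cdot,I}K_I^{-1}K_{I,\cdot}$. Let $P_I^\perp$ project onto the orthogonal complement of the columns of $B_{\cdot,I}$. The trace error is
$$\mathcal E(I)=\mathrm{tr}(K-\tilde K)=\|P_I^\perp B\|_F^2=\sum_{j\notin I}\frac{d_{I+j}}{d_I}.\tag{1}$$

### 2.2 Tempered Determinantal Point Process

We write $\mathbb E_\beta$ for expectation over $k$-sets drawn with probability proportional to $d_I^\beta$. For $\beta=\infty$ we allow any distribution on the maximizers of $d_I$, and our statements hold for each such distribution.

**Lemma 1.** (Deshpande et al. (2006); Guruswami and Sinop (2012))
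$$\mathbb E_1\mathcal E=(k+1)\frac{e_{k+1}}{e_k}\le\Big(1+\frac rq\Big)T_r.$$

For $r=k$ this is the bound $(k+1)T_k$ used by Ishikawa (2019).

### 2.3 Gaussian Process Regression

With noise variance $\tau^2$, the approximate in-sample posterior of Ishikawa (2019) is
$$N\big(\tilde K(\tilde K+\tau^2\mathrm{Id})^{-1}y,\ K-\tilde K(\tilde K+\tau^2\mathrm{Id})^{-1}\tilde K\big).$$
It coincides with the variational posterior of Titsias (2009). Let $\mathrm{KL}(I)$ be its KL-divergence from the exact posterior, averaged over $y\sim N(0,K+\tau^2\mathrm{Id})$.

**Lemma 2.** (Burt et al. (2020), Lemma 4) $\ \mathcal E(I)/(2\tau^2)\le\mathrm{KL}(I)\le\mathcal E(I)/\tau^2$.

## 3. Proposed Construction

Replace a feature vector $b$ by $N$ copies of $N^{-1/(2\beta)}b$. The tempered process selects this direction as often as before, but missing it now costs $N^{1-1/\beta}$ times more. This explains the power of $n$ in our results. The dependence on $k$ and $r$, and the unit diagonal of the RBF kernel, require more structure.

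A *configuration* gives each point a head $v_i\in\mathbb R^\rho$ and a tail $u_i$ in another Euclidean space. The tails will be scaled to be very small. Stack each head on its tail to form a column. Let $w(I)$ be the sum of the squared $|I|\times|I|$ minors on the columns $I$ that use all $\rho$ head rows. In particular $w(I)=0$ if $|I|<\rho$. For $w(I)>0$ put
$$\eta(I)=\sum_{j\notin I}\frac{w(I+j)}{w(I)}.$$

A *tempered set* of a given size is drawn with probability proportional to $w^\beta$. The *score* of the configuration is $\mathbb E\,\eta/\sum_i\|u_i\|^2$ for a tempered $k$-set. For $\beta=\infty$, $\mathbb E\,\eta$ means the minimum of $\eta$ over the maximizers of $w$. A configuration is *affine* if some linear functional equals $1$ on all heads.

We combine blocks by taking direct sums of their head spaces and of their tail spaces. Then $w$ is multiplicative and $\eta$ is additive over blocks. Given the number of points selected in each block, each block therefore carries a tempered set. Direct sums of affine blocks are affine.

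**Circuit block.** Let $h\ge2$ be even and $N>a\ge1$. Let $z_1,\dots,z_{h-1}$ be the standard basis of $\mathbb R^{h-1}$, let $z_h=-\sum_{i<h}z_i$, and let $\sigma_i=(-1)^i$. For $t>0$ and $g_0,\dots,g_N\in\mathbb R^a$, the block has $\rho=a+h$ and consists of

- $h$ heavy points, with heads $(1,\sigma_ig_0/h,\sigma_iz_i)$ and scalar tails $\sigma_i$;
- $N$ light points, with heads $(1,tg_j,0)$ and tail $0$.

When all heavy points are selected, their tails add coherently in the residuals of the light points.

**Simplex block.** Let $t^2=\frac12N^{-1/\beta}$, and now let $z_0,\dots,z_h$ be orthonormal. The block has $\rho=2$ and consists of

- $h$ heavy points, with head $(1,1)$ and tails $z_0+z_i$;
- $N$ light points, with head $(1,t)$ and tail $0$;
- $N_0\ge N$ anchors, with head $(1,0)$ and tail $0$.

Both blocks are affine. The *reduced* simplex block omits the anchors and the first head coordinate. It has $\rho=1$ and is not affine.

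## 4. Theoretical Analysis

For $\beta\in[1,\infty]$ define
$$\Gamma_\beta=\Big(\frac rq\Big)^{1/\beta}\Big(\frac{kn}{q^2}\Big)^{1-1/\beta},\qquad \Delta_\beta=\min\{\beta,k^{1/\beta}\}.$$
The factor $\Delta_\beta$ is bounded for each fixed $\beta$, equals $1$ at both endpoints, and never exceeds $\max\{e,\log k\}$. Our main result is the following lower bound.

**Theorem 1.** Let $n\ge8k$ and $\beta\in[1,\infty]$. There is a matrix $K$ with
$$\mathbb E_\beta\mathcal E\ge\frac{10^{-4}}{\Delta_\beta}(1+\Gamma_\beta)T_r.$$
If $r\ge2$, it can be taken to be an RBF kernel matrix in dimension at most $5k$.

The next theorem shows that these examples are essentially the worst ones. For $\beta=\infty$, the left sides mean the error of any maximizer.

**Theorem 2.** For every $K$ and every $\beta\in[1,\infty]$,
$$(\mathbb E_\beta\mathcal E^\beta)^{1/\beta}\le(n-k)^{1-1/\beta}\,\mathbb E_1\mathcal E,\tag{2}$$
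$$(\mathbb E_\beta\mathcal E^\beta)^{1/\beta}\le(1+\Gamma_\beta)T_r.\tag{3}$$

Both bounds apply to $\mathbb E_\beta\mathcal E$ by Jensen's inequality. At $\beta=1$, (2) is an equality and (3) is the bound of Lemma 1.

For $r=k$ we have $\Gamma_\beta=kn^{1-1/\beta}$. By Lemma 1, the matrix of Theorem 1 then satisfies
$$\mathbb E_\beta\mathcal E\ge\frac{10^{-4}}{2\Delta_\beta}\,n^{1-1/\beta}\,\mathbb E_1\mathcal E.$$
So (2) is also sharp up to $\mathcal O(\Delta_\beta)$ when $n\ge8k$. Doubling the number of inducing points does not remove the loss, since $\Gamma_\beta$ has order $(n/k)^{1-1/\beta}$ for $k=2r$.

Lemma 2 transfers these statements directly to the posterior.

**Corollary 1.** For every $K$, $\tau>0$ and $\beta\in[1,\infty]$,
$$\mathbb E_\beta\mathrm{KL}\le2(n-k)^{1-1/\beta}\,\mathbb E_1\mathrm{KL},\qquad \mathbb E_\beta\mathrm{KL}\le(1+\Gamma_\beta)T_r/\tau^2.$$
For $n\ge8k$, each bound is attained up to a factor $\mathcal O(\Delta_\beta)$ by a matrix from Theorem 1.

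One might hope that some weight other than a power of the determinant does better. Let $\phi$ be any positive function on positive definite $k\times k$ matrices that is invariant under relabelling of the indices. Let $\mathbb E_\phi$ refer to sampling nonsingular $k$-sets with probability proportional to $\phi(K_I)$, and put $\omega=\phi/\det$. For a positive definite matrix $G$ indexed by $0,\dots,k$, let $G_j$ omit row and column $j$.

**Theorem 3.**
$$\sup_{n,K}\frac{\mathbb E_\phi\mathcal E}{T_k}=\sup_G\frac{\sum_{j=0}^k\omega(G_j)}{\min_j\omega(G_j)}.\tag{4}$$
This quantity is at least $k+1$, with equality if and only if $\phi$ is a constant multiple of the determinant.

For example, the matrices $G=\mathrm{diag}(x,1,\dots,1)$ show that (4) is infinite for $\phi=\det^\beta$ whenever $\beta\ne1$, including $\beta<1$.

The lower bound rests on two lemmas. The first turns configurations into kernel matrices. It uses the flat limit of the RBF kernel, which Barthelmé et al. (2023) studied for DPPs.

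**Lemma 3.** Suppose a configuration of $n$ points has $\rho\le r$, a $k$-set of positive weight, and score greater than $\gamma>0$. Then some $K$ has $\mathbb E_\beta\mathcal E>\gamma T_r$. If the configuration is affine, $K$ can be an RBF kernel matrix, in dimension less than that of the heads and tails together.

**Lemma 4.**

(i) If $\beta<\infty$, the parameters $t,g_j$ of a circuit block can be chosen so that a tempered set of size $a+h$ has
$$\mathbb E\,\eta\ge\frac h{4\beta}(a+1)^{1/\beta}\big(h(N-a)\big)^{1-1/\beta}.$$

(ii) If $a=1$ and $\beta\le\infty$, they can be chosen so that $\mathbb E\,\eta\ge\frac h{12}(hN)^{1-1/\beta}$. In both (i) and (ii), the sizes of the sets of positive weight are exactly $a+h$ and $a+h+1$.

(iii) In a simplex block these sizes are $c+1$ for $1\le c\le h+1$, and a tempered set of size $c+1$ has
$$\mathbb E\,\eta\ge\frac12N^{1-1/\beta}\Big(1-\frac c{h+1}\Big).$$
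The same holds in the reduced block with size $c$ in place of $c+1$.

## 5. Conclusion

Annealing cannot improve the rank-$k$ guarantee of the DPP-Nyström method, and neither can any other positive weight function of $K_I$. For fixed $\beta>1$ and $n\ge8k$, the largest possible loss against the $k$-DPP has order $n^{1-1/\beta}$, in trace error and in prior-averaged KL-divergence.

These are worst-case statements about the equilibrium distributions. They do not exclude gains on a particular dataset, and our RBF examples have a dimension that grows with $k$. We leave open whether the factor $\Delta_\beta$ between the bounds can be removed when $\beta$ grows with $k$.

## Appendix A.

### Proof of Lemma 3

In general, let $K$ be the Gram matrix of the vectors $(v_i,\varepsilon^3u_i)$ and let $\varepsilon\to0$. For $|I|\ge\rho$, the Cauchy–Binet formula gives
$$d_I=A_\varepsilon\,\varepsilon^{6(|I|-\rho)}\big(w(I)+o(1)\big)\tag{5}$$
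with $A_\varepsilon=1$.

In the affine case, change head coordinates so that $v_i=(1,v_i')$. This multiplies $w$ by a constant. Take the RBF matrix of the points $x_i=(\varepsilon^2v_i',\varepsilon^3u_i)$. Its entries are $s_is_j\exp(x_i^Tx_j)$ with $s_i\to1$. The terms of degree at least two in the exponential series form a positive semidefinite matrix with entries $\mathcal O(\varepsilon^8)$. Hence $K$ is the Gram matrix of vectors
$$s_i\,(1,\ \varepsilon^2v_i',\ \varepsilon^3u_i,\ \varepsilon^4\zeta_i)$$
with bounded $\zeta_i\in\mathbb R^n$. Minors that omit a head row or use a $\zeta$ row are of smaller order. So (5) holds with $A_\varepsilon=\varepsilon^{4(\rho-1)}$.

In both cases, (1) and (5) give $\mathcal E(I)=\varepsilon^6(\eta(I)+o(1))$ whenever $w(I)>0$. Keeping only the head coordinates gives an approximation of rank at most $r$, so $T_r\le\varepsilon^6(\sum_i\|u_i\|^2+o(1))$. Since the score is positive, some $(k+1)$-set has positive weight, and $K$ has rank greater than $k$.

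For finite $\beta$, the law of $I$ converges to that of a tempered set. For $\beta=\infty$ and small $\varepsilon$, every maximizer of $d_I$ maximizes $w$. Sets with $w(I)=0$ contribute nonnegatively to the error, so the claim follows for small $\varepsilon$. ∎

### Proof of Lemma 4

In a circuit block put $\hat g_0=(0,g_0)$ and $\hat g_j=(1,g_j)$ for $j\ge1$. Any $h-1$ of the $z_i$ have determinant $\pm1$. The sum of the heavy columns with signs $\sigma_i$ has head $(0,g_0,0)$ and tail $h$. When all heavy points are present, replace one of them by this sum. Each determinant is then block triangular, and the only possible nonzero weights are as follows, where $J$ is the set of selected light points.

| Type | Heavy points | Size of $J$ | Weight $w$ |
|---|---|---|---|
| A | $h$ | $a$ | $t^{2(a-1)}\det(\hat g_0,\hat g_J)^2$ |
| B | $h-1$ | $a+1$ | $t^{2a}\det(\hat g_J)^2$ |
| C | $h$ | $a+1$ | $h^2t^{2a}\det(\hat g_J)^2$ |

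A set of type A therefore has
$$\eta=h^2t^2\sum_{j\in[N]\setminus J}\frac{\det(\hat g_j,\hat g_J)^2}{\det(\hat g_0,\hat g_J)^2}.\tag{6}$$

**(i)** Draw $g_1,\dots,g_N\sim N(0,\mathrm{Id})$ and $g_0\sim N(0,(1+1/a)\mathrm{Id})$ independently. Fix $J$ of size $a$ and a light point $j\notin J$. The differences of the points $g_J$ from one of them span a parallelepiped with $(a-1)$-volume $V$ and unit normal $\nu$. The mean $\bar g_J$ is independent of these differences, and
$$|\det(\hat g_0,\hat g_J)|=V|\nu^Tg_0|,\qquad|\det(\hat g_j,\hat g_J)|=V|\nu^T(g_j-\bar g_J)|.$$
Given the differences, the two inner products are independent $N(0,1+1/a)$ variables. So both determinants have the same absolute moment $D$ of order $2\beta$. A standard normal $X$ satisfies $\mathbb E|X|^{2\beta}=(2\beta-1)\mathbb E|X|^{2\beta-2}$, and hence
$$\mathbb E\Big[|\det(\hat g_0,\hat g_J)|^{2\beta-2}\det(\hat g_j,\hat g_J)^2\Big]=\frac D{2\beta-1}.\tag{7}$$

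Let $Z_A$ and $Z_B$ be the sums of $w^\beta$ over the sets of types A and B. Their means are $\binom Nat^{2\beta(a-1)}D$ and $h\binom N{a+1}t^{2\beta a}D$. Choose $t^{2\beta}=(a+1)/(h(N-a))$, which makes these equal. By (6) and (7),
$$\mathbb E\sum_{\text{type A}}w^\beta\eta=\frac{h^2t^2(N-a)}{2(2\beta-1)}\ \mathbb E[Z_A+Z_B].$$
With positive probability, therefore, the ratio of $\sum_{\text{type A}}w^\beta\eta$ to $Z_A+Z_B$ is at least $h^2t^2(N-a)/(4\beta)$. All determinants in the table are nonzero almost surely. Any realization with both properties proves (i).

**(ii)** Take $g_0=1$, split $g_1,\dots,g_N$ as evenly as possible between $0$ and $1$, and let $t^2=\frac12(hN)^{-1/\beta}$. There are $N$ sets of type A, each of weight $1$. At most $hN^2$ sets of type B have nonzero weight, and that weight is $t^2<1$. So type A has probability at least $1/2$, and for $\beta=\infty$ every maximizer has type A. By (6), each such set has $\eta\ge h^2t^2\lfloor N/2\rfloor\ge h^2t^2N/3$. This proves (ii).

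**(iii)** The Gram matrix of $c-1$ vectors $z_0+z_i$ is $\mathrm{Id}+\mathbf 1\mathbf 1^T$, which has determinant $c$. The same is true of the $c-1$ differences $z_i-z_1$, $2\le i\le c$. The sets of positive weight and size $c+1$ are therefore

- an anchor and $c$ heavy points, with weight $c$;
- a light point and $c$ heavy points, with weight $(1-t)^2c$;
- an anchor, a light point and $c-1$ heavy points, with weight $t^2c$.

In the first case every light point contributes at least $t^2$ to $\eta$. In the second case every anchor does. In both cases $\eta\ge Nt^2=\frac12N^{1-1/\beta}$.

The sums of $w^\beta$ in the third and first cases are in the ratio $Nt^{2\beta}\binom h{c-1}:\binom hc$, and $Nt^{2\beta}\le1$. So the third case has probability at most
$$\binom h{c-1}\Big/\binom{h+1}c=\frac c{h+1}.$$
For $\beta=\infty$ it occurs only if $c=h+1$. In the reduced block the second case disappears, and the other two keep their weights with the anchor removed. ∎

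### Proof of Theorem 1

**Case $r\ge8q$.** Take $2q$ circuit blocks with $h=2\lfloor r/(8q)\rfloor$, and with either $a=h$ or $a=1$. Their total head dimension is at most $r$. Raise it to exactly $r$ by adding blocks that consist of one point with head $1$ and tail $0$.

At most $r\le n/8$ points are not light. Distribute the remaining points evenly among the circuit blocks as light points. We have $k\le9r/8$, $a\le n/(32q)$ and $n/q\ge64$, so
$$h\ge\frac r{8q}\ge\frac k{9q},\qquad N-a\ge\frac{7n}{16q}-1-\frac n{32q}\ge\frac n{4q}.$$

A $k$-set of positive weight has $a+h$ or $a+h+1$ points in each circuit block. Since $k=r+q-1$, exactly $q+1$ of these blocks have $a+h$ points. Also $\sum_i\|u_i\|^2=2qh$. With $a=h$, Lemma 4(i) gives a score of at least
$$\frac1{8\beta}\Big(\frac r{8q}\Big)^{1/\beta}\Big(\frac{kn}{36q^2}\Big)^{1-1/\beta}\ge\frac{\Gamma_\beta}{288\beta}.$$
With $a=1$, Lemma 4(ii) gives a score of at least
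$$\frac1{24}\Big(\frac{kn}{36q^2}\Big)^{1-1/\beta}\ge\frac{\Gamma_\beta}{864\,k^{1/\beta}}.$$
The better of the two is at least $\Gamma_\beta/(864\Delta_\beta)$.

**Case $r<8q$.** For $r\ge2$, take $m=\lfloor r/2\rfloor$ simplex blocks with $h=\lceil2k/m\rceil$ and $N=\lceil n/(4m)\rceil$. Then $mh\le3k$ and $2mN\le n/2+k\le n-3k$. We can therefore choose the numbers $N_0\ge N$ so that there are $n$ points in total. For $r=1$, take $m=1$ reduced block with $h=2k$ and $N=n-2k$.

In both cases $m\ge r/3$, and $k$-sets of positive weight exist by Lemma 4(iii). The values $c$ of the blocks sum to at most $k$, so $\sum(1-c/(h+1))\ge m/2$. Also $\sum_i\|u_i\|^2=2mh\le6k$. The score is thus at least
$$\frac{mN^{1-1/\beta}}{24k}\ge\frac{r^{1/\beta}n^{1-1/\beta}}{96k}\ge\frac{\Gamma_\beta}{7776},$$
where the last step uses $k<9q$.

For $r\ge2$ all these configurations are affine and have total dimension at most $5k$. Now apply Lemma 3. In addition, RBF matrices of widely separated points tend to the identity, for which $\mathcal E/T_r=(n-k)/(n-r)\ge7/8$. The theorem follows from
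$$\max\Big\{\frac78,\ \frac{\Gamma_\beta}{7776\,\Delta_\beta}\Big\}>\frac{10^{-4}}{\Delta_\beta}(1+\Gamma_\beta).\qquad∎$$

### An averaged Laplace expansion

Let $\xi_1,\dots,\xi_n$ be orthonormal eigenvectors of $K$, and choose $B_{li}=\sqrt{\lambda_l}\,\xi_l(i)$. Below, $I$ and $M$ are $k$-sets, while $S$ and $L$ are $(k+1)$-sets. Put $\mathrm{sgn}(i,S)=(-1)^{|\{j\in S:j<i\}|}$. For $x\in\mathbb R^n$ and a function $f$ on $k$-sets, define
$$(C_xf)(S)=\sum_{i\in S}\mathrm{sgn}(i,S)\,x(i)f(S-i).$$
This is exterior multiplication by $x$. Hence $C_x$ and its adjoint have Euclidean operator norm at most $\|x\|$.

For a complex array $f(M,I)$ write $|f|_I^2=\sum_M|f(M,I)|^2$, and likewise for arrays indexed by $(L,S)$. Let $\psi(M,I)=\det B_{M,I}$ and $\psi(L,S)=\det B_{L,S}$. By Cauchy–Binet, $|\psi|_I^2=d_I$ and $|\psi|_S^2=d_S$.

Call weights $\kappa(l,L)\ge0$ *admissible* if $\sum_{l\in L}\kappa(l,L)\le1$, with equality whenever $\prod_{l\in L}\lambda_l>0$. For such weights define
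$$(Uf)(L,S)=\sum_{l\in L}\kappa(l,L)\,\mathrm{sgn}(l,L)\sum_{i\in S}\mathrm{sgn}(i,S)B_{li}\,f(L-l,S-i),$$
$$\alpha=\max_M\sum_{l\notin M}\kappa(l,M+l)\lambda_l.$$

**Lemma 5.** For admissible weights, $U\psi=\psi$, and every $f$ satisfies
$$\sum_S|Uf|_S^2\le\alpha\sum_I|f|_I^2,\qquad|Uf|_S^2\le\alpha\sum_{i\in S}|f|_{S-i}^2.\tag{8}$$
There are admissible weights with $\alpha=e_{k+1}/e_k$.

**Proof.** The identity $U\psi=\psi$ is an average of Laplace expansions along the rows $l\in L$. Both sides vanish if $\lambda_l=0$ for some $l\in L$. By Cauchy–Schwarz,
$$|Uf|_S^2\le\sum_M\sum_{l\notin M}\kappa(l,M+l)\lambda_l\,\big|(C_{\xi_l}f(M,\cdot))(S)\big|^2.$$
Summing over $S$ and using $\|C_{\xi_l}\|\le1$ gives the first bound. The last factor is at most $\sum_{i\in S}|f(M,S-i)|^2$, which gives the second.

Now draw $M$ and $L$ with probabilities $\prod_{l\in M}\lambda_l/e_k$ and $\prod_{l\in L}\lambda_l/e_{k+1}$. They can be coupled so that $M\subset L$. This is known (see Borcea et al. (2009)), and we recall the short argument.

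Reveal the indices in order. Suppose the two sets agree so far and still need $j$ and $j+1$ elements. Let $e'_\cdot$ denote the symmetric polynomials of the eigenvalues after the current index $l$. The two inclusion probabilities satisfy
$$\frac{\lambda_le'_{j-1}}{\lambda_le'_{j-1}+e'_j}\le\frac{\lambda_le'_j}{\lambda_le'_j+e'_{j+1}},$$
because $e'_{j-1}e'_{j+1}\le(e'_j)^2$ by Newton's inequalities. So $l$ can be put in $L$ whenever it is put in $M$. Once the sets differ, they need equally many elements and can continue identically.

Let $\kappa(l,L)=\mathrm P(M=L-l\mid L)$, and set $\kappa(l,L)=0$ if $L$ has probability zero. Computing the marginal of $M$ gives $\sum_{l\notin M}\kappa(l,M+l)\lambda_l=e_{k+1}/e_k$ when $M$ has positive probability. Otherwise the sum is zero. ∎

### Proof of Theorem 2

We use the Riesz–Thorin theorem for sequences with values in complex Hilbert spaces (Bergh and Löfström (1976), Chapters 4 and 5). Suppose a linear map $W$ satisfies, for all $f$,
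$$\sum_I|Wf|_I^2\le A_1\sum_I|f|_I^2,\qquad\max_I|Wf|_I^2\le A_\infty\max_I|f|_I^2.$$
Then for $1\le\beta<\infty$,
$$\Big(\sum_I|Wf|_I^{2\beta}\Big)^{1/\beta}\le A_1^{1/\beta}A_\infty^{1-1/\beta}\Big(\sum_I|f|_I^{2\beta}\Big)^{1/\beta}.$$
If $|W\psi|_I^2=d_IF(I)$ whenever $d_I>0$, then taking $f=\psi$ gives
$$(\mathbb E_\beta F^\beta)^{1/\beta}\le A_1^{1/\beta}A_\infty^{1-1/\beta}.\tag{9}$$
For $\beta=\infty$, (9) is the second hypothesis applied at a maximizer.

**Bound (2).** Use the weights with $\alpha=e_{k+1}/e_k$. Let the $I$-th entry of $Wf$ be the collection of vectors $(Uf)(\cdot,I+j)$, $j\notin I$. By (1), $F=\mathcal E$. Each $S$ arises from $k+1$ sets $I$, so (8) gives
$$A_1=(k+1)\alpha,\qquad A_\infty=(n-k)(k+1)\alpha.$$
Since $(k+1)\alpha=\mathbb E_1\mathcal E$, (9) is exactly (2).

**Bound (3).** We have $\mathcal E(I)=\sum_l\|P_I^\perp B\xi_l\|^2$ and $\|B\xi_l\|^2=\lambda_l$. Therefore
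$$\mathcal E(I)\le T_r+F(I),\qquad F(I)=\sum_{l\le r}\|P_I^\perp B\xi_l\|^2.$$

Let $\kappa(\cdot,L)$ be uniform on $L\setminus[r]$. This set has at least $q$ elements, so $\alpha\le T_r/q$. Let the $I$-th entry of $Wf$ be the collection of vectors
$$\sum_{j\notin I}\mathrm{sgn}(j,I+j)\,\xi_l(j)\,(Uf)(\cdot,I+j),\qquad l\le r.$$
For $f=\psi$, the $l$-th vector lists the maximal minors of the matrix $(B\xi_l,B_{\cdot,I})$. Its squared norm is $d_I\|P_I^\perp B\xi_l\|^2$, so $|W\psi|_I^2=d_IF(I)$.

Each of the $r$ components of $W$ is $U$ followed by the adjoint of $C_{\xi_l}$. By (8) we may take $A_1=rT_r/q$.

For the other endpoint, let $u_i$ be the $i$-th column of $B$ with its first $r$ entries set to zero, so that $\sum_i\|u_i\|^2=T_r$. Exchanging the two sums in the definition of $U$ gives
$$(Uf)(L,S)=\frac1{|L\setminus[r]|}\sum_{i\in S}\mathrm{sgn}(i,S)\,\big(C_{u_i}f(\cdot,S-i)\big)(L).$$
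If $\max_I|f|_I\le1$, it follows that $|Uf|_S\le q^{-1}\sum_{i\in S}\|u_i\|$. Bessel's inequality gives $|Wf|_I^2\le\sum_{j\notin I}|Uf|_{I+j}^2$. By the Minkowski and Cauchy–Schwarz inequalities,
$$q\,|Wf|_I\le\sqrt{k(n-k)}\Big(\sum_{i\in I}\|u_i\|^2\Big)^{1/2}+\Big(\sum_{j\notin I}\|u_j\|^2\Big)^{1/2}\le\sqrt{\big(1+k(n-k)\big)T_r}.$$
So we may take $A_\infty=knT_r/q^2$. Now (9) bounds the $\beta$-norm of $F$ by $\Gamma_\beta T_r$, and the triangle inequality gives (3). ∎

### Proof of Theorem 3

Let $C$ be the right side of (4). Write $\omega_I=\omega(K_I)$, with $\omega_I=0$ if $d_I=0$.

**Upper bound.** Assume $C<\infty$. By (1),
$$\sum_I\omega_Id_I\,\mathcal E(I)=\sum_Sd_S\sum_{j\in S}\omega_{S-j}\le C\sum_Sd_S\min_{j\in S}\omega_{S-j}.$$
For $x>0$, let $f(M,I)=\psi(M,I)\mathbf 1\{\omega_I>x\}$. Then $(Uf)(\cdot,S)=\psi(\cdot,S)$ whenever $\min_j\omega_{S-j}>x$. Lemma 5 gives
$$\sum_Sd_S\,\mathbf 1\Big\{\min_j\omega_{S-j}>x\Big\}\le\frac{e_{k+1}}{e_k}\sum_Id_I\,\mathbf 1\{\omega_I>x\}.$$
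Integrating over $x$ yields $\mathbb E_\phi\mathcal E\le Ce_{k+1}/e_k$. This is at most $CT_k$ by Lemma 1.

**Lower bound.** Let $G$ be the Gram matrix of $b_0,\dots,b_k$, labelled so that $\omega(G_0)$ is smallest. Form a dataset with one copy of $b_0$ and $N$ copies of each other vector. A nonsingular $k$-set omits exactly one of the $k+1$ directions.

- The sets omitting $b_0$ have total weight $N^k\phi(G_0)$ and error $\det G/\det G_0$.
- The sets omitting $b_j$, $j\ge1$, have total weight $N^{k-1}\phi(G_j)$ and error $N\det G/\det G_j$.

The first error is achieved by an approximation of rank $k$, so $T_k\le\det G/\det G_0$. As $N\to\infty$,
$$\mathbb E_\phi\mathcal E\to\frac{\det G}{\det G_0}\cdot\frac{\sum_j\omega(G_j)}{\omega(G_0)}.$$
This proves (4).

**Equality.** Clearly $C\ge k+1$, with equality exactly when $\omega(G_0)=\dots=\omega(G_k)$ for every $G$. Any two positive definite $k\times k$ matrices are principal submatrices of their direct sum, and are joined there by $k$ single exchanges. Equality therefore holds exactly when $\omega$ is constant. ∎
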